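# Logarithmically many open-loop sorties approximate any closed-loop policy in multi-robot recognition of independent objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robot teams commonly plan open-loop paths that maximise mutual information, although what they want is a closed-loop policy that maximises recognition accuracy. We bound the cost of both substitutions. We consider a team that can repeat sorties from one starting configuration. It observes static, independent objects, each with at most $M$ states, through known sensors whose noise is conditionally independent and otherwise arbitrary. Each sortie is planned to within a constant factor of the best mutual information, as decentralised best responses ensure, and observations are pooled between sorties.

After $T$ sorties, the expected recognition score falls at most $O(\log M/T)$ short of that of any centralised closed-loop policy that is given one sortie. On every bounded per-object decision task, the shortfall is $O(\sqrt{\log M/T})$. Neither bound depends on the number of robots or objects, the horizon, or the noise level. For $\ln M\le T\le M^{1/4}$, the second rate is optimal among all strategies that are not told the task. The same analysis removes the noise parameter from the guarantee of Chen et al. (2015) for greedy information maximisation. The results follow from an inequality that bounds what a feedback policy learns by the open-loop value of its own trajectory.

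**Keywords**

Active perception, multi-robot systems, decentralised planning, mutual information, adaptivity gap

## 1 Introduction

An active perception system chooses where to look in order to make better decisions. The ideal team would share every observation at once and choose each action in the light of everything seen so far. The policy trees for such a team are far too large to search. Practical systems instead plan fixed action sequences, score them by mutual information, and plan again when the belief has changed.

Dec-MCTS (Best et al. 2018) is a prominent example. In its object recognition experiments, the robots optimise mutual information but are judged by a *recognition score*, the average posterior probability of the true identities. Its authors use the first quantity as a proxy for the second, and find empirically that replanning helps. Their analysis concerns the search for a good open-loop plan. This leaves open whether the team perceives well when that search succeeds.

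There are reasons for doubt. A view may be valuable only because it tells another robot where to look, and an open-loop objective does not register this. Mutual information also rewards facts that are irrelevant to the decision. Finally, recognition accuracy is not submodular, so the usual approximation arguments do not apply to it.

We prove that, for static independent objects and any fixed tolerance, these defects together cost only a logarithmic factor in sensing effort. The logarithm is of the number of states of a *single* object.

The proof rests on one inequality. Simulate any closed-loop policy in an imaginary world drawn from the current belief, and record its trajectory. Then follow that trajectory blindly in the real world. If the policy would have changed the belief appreciably, the blind trajectory gains appreciable information on average. Each object holds at most $\ln M$ nats, so a team that keeps maximising information soon leaves every closed-loop policy with little to add.

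### 1.1 Contributions

All upper bounds are for the model of Sec. 3: static independent objects, known conditionally independent sensors, and repeatable sorties. In this summary, the planner's approximation factor is treated as a constant.

- **A feedback inequality** with an absolute constant, valid under arbitrary constraints on the action sequences (Theorem 1).
- **Guarantees for information-based replanning** against every closed-loop policy. They cover decision value, recognition score, information and misclassification rate (Theorem 2).
- **Two consequences.** For uniform priors, the worst-case ratio of closed-loop to open-loop information at equal budgets is $\Theta(\log M)$. Greedy information maximisation has a guarantee that does not depend on the noise (Corollaries 1 and 2, Theorem 4).
- **Identification with a closed-form objective.** Suppose that noise is redrawn at each visit, and that some policy names each of $n$ objects correctly with probability $2/3$ in every world. Then $O(\log(nM/\delta))$ open-loop sorties identify all of them with probability $1-\delta$ (Theorem 3).
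- **Lower bounds** that match these rates in the ranges stated in Sec. 6.

Section 2 reviews earlier work, and Sec. 3 defines the problem. Section 4 describes the planning loop and Sec. 5 analyses it, with supporting proofs in the Appendix. Section 6 gives the lower bounds, and Sec. 7 concludes.

## 2 Related work

### 2.1 Decentralised information gathering

Mutual information is submodular when observations are conditionally independent (Krause and Guestrin 2005). Single-robot path planners (Chekuri and Pál 2005) can therefore be combined by sequential allocation (Singh et al. 2009) or by mutual best response (Vetta 2002). These guarantees compare one open-loop plan with another, and we use them as a subroutine.

Open-loop plans are optimal for the linear Gaussian information problems of Atanasov et al. (2014). More general problems can be posed as decentralised POMDPs with periodic communication (Lauri et al. 2017), at a much greater computational cost.

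### 2.2 Adaptive sensing with guarantees

For noiseless sensors, repeated non-adaptive tours approximate the best adaptive tour (Lim et al. 2016; Gupta et al. 2017a; Tan et al. 2024). Our division into sorties follows this work. Noise can be absorbed into an enlarged hypothesis space (Golovin et al. 2010; see also Lim et al. 2015), but the bounds then depend on the probabilities in that space. Guarantees for active hypothesis testing involve divergence or separation parameters of the sensors (Naghshvar and Javidi 2013; Gan et al. 2021).

The closest result is that of Chen et al. (2015), for one hidden variable and no motion constraints. They compare the information from greedy tests with that of an optimal adaptive policy. Their bound has the form of our Corollary 2, except that its exponent is multiplied by a separability parameter that can be arbitrarily small. They also give instances with small separability on which greedy selection does poorly. Corollary 2 shows that, up to a constant, such instances cost no more than the logarithm already in their bound.

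To our knowledge, no earlier guarantee for information-based planning covers arbitrary noise, motion constraints and the accuracy of the final decision together.

### 2.3 Adaptivity gaps and information inequalities

Replaying a random path of an adaptive policy is a standard device in stochastic probing (Gupta et al. 2017b; Bradac et al. 2019). Those analyses assume that different probes have independent outcomes. Different views of an unknown object are correlated.

Chain rules for Hellinger distance bound the distance between two processes by their one-step distances (Kabanov et al. 1986; Jayram 2009; Foster et al. 2021). Such rules suffice when one-step informations may be added, as in Corollary 2. For whole plans, that sum can greatly exceed the information gained. Moreover, these rules average over paths generated by one of the two hypotheses being compared. Theorem 1 removes both difficulties.

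We also use the entropy-budget argument of Russo and Van Roy (2016). Our coverage objectives combine the Bhattacharyya criterion (Kailath 1967) with the pair-cutting idea of Golovin et al. (2010).

## 3 Problem statement

There are $R$ robots. Robot $r$ has a finite set $\mathcal X^r$ of feasible action sequences, where an action is a visit to a viewpoint. These sets encode the budgets and motion constraints. A joint plan is $\boldsymbol x=(\boldsymbol x^1,\dots,\boldsymbol x^R)\in\mathcal X:=\prod_r\mathcal X^r$.

A *sortie* executes one joint plan. We assume that the same plans are available in every sortie. This holds if plans are closed tours, or if robots can retrace their paths at twice the travel cost.

There are $n$ static objects. Object $o$ has a hidden state $\Theta_o$, such as a class and a discretised pose, with at most $M\ge2$ values. The states are independent, with known priors $p_o$. Values of probability zero are discarded throughout.

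A visit to viewpoint $v$ returns one reading per object, drawn from a known channel $W_{o,v}(\cdot\mid\Theta_o)$ on a finite alphabet. An object that is out of range gives a constant reading. A viewpoint is *fresh* if its readings are redrawn at every visit, and *persistent* if they are drawn once and then repeated. All draws are independent given $\Theta=(\Theta_o)_o$.

A *closed-loop policy* $\sigma$ sees every reading immediately. It then chooses which robot visits which viewpoint next, or stops. The executed sequences must always form a plan in $\mathcal X$. We write $\tau$ for its transcript and $\boldsymbol X$ for the random plan that it executes. This class contains all decentralised policies. We take $\sigma$ to be deterministic, since randomisation cannot improve any of the four criteria below.

For data $F$, let $p_o^F$ be the posterior of $\Theta_o$. A *task* gives each object a finite set of decisions $a$ and a reward $\varphi_o(\theta,a)\in[0,1]$. With information measured in nats, define

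$$
\begin{aligned}
U(F)&:=\tfrac1n\textstyle\sum_o \mathbb E\max_a\sum_\theta p_o^F(\theta)\varphi_o(\theta,a) &&\text{(task value)},\\
S(F)&:=\tfrac1n\textstyle\sum_o \mathbb E\,p_o^F(\Theta_o)=\tfrac1n\sum_o\mathbb E\|p_o^F\|_2^2 &&\text{(recognition score)},\\
J(F)&:=\tfrac1n\textstyle\sum_o I(\Theta_o;F) &&\text{(information)},\\
\operatorname{err}(F)&:=\tfrac1n\textstyle\sum_o\mathbb E\big[1-\max_\theta p_o^F(\theta)\big] &&\text{(misclassification rate)}.
\end{aligned}
$$

By Jensen's inequality, extra data cannot worsen any of these. We compare the team's data $F_T$ after $T$ sorties with the transcript of any policy $\sigma$.

## 4 Planning by sorties

### 4.1 Algorithm overview

**Algorithm 1** The planning loop, for an objective $G$.

1. Set each belief to its prior.
2. For $t=0,\dots,T-1$:
   - choose a joint plan that approximately maximises $G$ under the current beliefs;
   - execute it, with no communication required;
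   - pool the readings and update the beliefs by Bayes' rule.
3. Make decisions from the final beliefs.

The data $F_t$ comprise the readings and the planner's choices in the first $t$ sorties.

### 4.2 Objective functions

Let $Y_{o,\boldsymbol x}$ be the readings of object $o$ along a fixed plan. The usual objective is

$$g(\boldsymbol x):=\tfrac1n\textstyle\sum_o I(\Theta_o;Y_{o,\boldsymbol x})=\tfrac1n I(\Theta;Y_{\boldsymbol x}).$$

We also use two objectives with closed forms. For a sequence $z$ of visits, let

$$A_{o,z}(\theta,\theta'):=\prod_{v\in z}\ \sum_y\sqrt{W_{o,v}(y\mid\theta)\,W_{o,v}(y\mid\theta')}.$$

A fresh viewpoint contributes one factor per visit, and a persistent viewpoint contributes one factor in total. Define

$$c_o(\boldsymbol x):=\sum_{\theta,\theta'}p_o(\theta)p_o(\theta')\big(1-A_{o,\boldsymbol x}(\theta,\theta')\big),\qquad c:=\frac1n\sum_o c_o .$$

Define $\tilde c$ in the same way, with weights $\sqrt{p_o(\theta)p_o(\theta')}$.

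Both are weighted coverage objectives. The items are pairs of states, and each visit covers each pair with some probability. They are probabilistic versions of the team orienteering objective in Best et al. (2018, Sec. 6). A subscript $t$, as in $g_t$, denotes an objective computed conditionally on $F_t$.

### 4.3 Local utility function

Let $G\in\{g,c,\tilde c\}$, and let $\boldsymbol x^{(r)}$ be the plans of the robots other than $r$. As in Dec-MCTS, robot $r$ uses the local utility $f^r(\boldsymbol x):=G(\boldsymbol x)-G(\boldsymbol x^{(r)})$. The following is standard (Vetta 2002; Singh et al. 2009).

**Proposition 1.** *Let $0<\lambda\le1$, and let $q$ be a product distribution over joint plans. Suppose that, for every $r$,*

$$\mathbb E_q f^r(\boldsymbol x)\ge\lambda\max_{\boldsymbol y\in\mathcal X^r}\mathbb E_q f^r(\boldsymbol y,\boldsymbol x^{(r)}).$$

*Then $\mathbb E_qG\ge\frac{\lambda}{1+\lambda}\max_{\mathcal X}G$. The same factor holds if the robots choose in turn and each obtains a fraction $\lambda$ of its best marginal gain.*

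Exact best responses therefore give a factor of $1/2$. We do not claim that a particular tree search attains a given $\lambda$. Our results apply to any planner that does.

### 4.4 Communication and online replanning

After a sortie, each robot need only broadcast a likelihood vector for each object. A persistent draw is reported once, by one of its visitors.

Replanning during a sortie is optional. Suppose that, after any reading, the remaining joint plan may be replaced by one with at least as much information under the updated belief. Consider the entropy removed so far plus the information of the remaining plan. By the chain rule, a reading leaves this sum unchanged in expectation, and a replacement cannot reduce it. The sortie therefore gains at least the information of its initial plan, and Theorem 2 below still applies.

## 5 Analysis

We first collect three lemmas. We then prove the feedback inequality and apply it to Alg. 1.

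### 5.1 Technical preliminaries

Write $J_t:=J(F_t)$, so that $0=J_0\le J_1\le\dots\le\ln M$.

**Assumption 1.** *There is an $\alpha\in(0,1]$ such that, for every $t$,*

$$J_{t+1}-J_t\ge\alpha\,\mathbb E\max_{\boldsymbol x\in\mathcal X}c_t(\boldsymbol x).$$

Lemma 2 shows that $c\le g$. Assumption 1 therefore holds whenever each sortie attains, in conditional expectation, a fraction $\alpha$ of the maximum of either $g_t$ or $c_t$.

**Lemma 1.** Closure Under Observation. *Conditionally on $F_t$, the problem is again an instance of Sec. 3. Its priors are $p_o^{F_t}$. Persistent viewpoints already visited give constant readings, and all other channels are unchanged.*

**Lemma 2.** Geometry of Open-Loop Plans. *Fix an object $o$ and let $d_z:=1-A_{o,z}^2$.*

1. *The value $d_z(\theta,\theta')$ is zero for empty $z$ and does not decrease when $z$ is extended.*
2. *For all $\theta,\theta',\xi$, we have $d_z(\theta,\theta')\le2d_z(\theta,\xi)+2d_z(\theta',\xi)$.*
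3. *For every plan, $c_o(\boldsymbol x)\le I(\Theta_o;Y_{o,\boldsymbol x})$.*

We measure changes of belief by the triangular discrimination

$$\Delta(P,Q):=\frac12\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{P(\omega)+Q(\omega)}=1-\sum_\omega\frac{2P(\omega)Q(\omega)}{P(\omega)+Q(\omega)},\tag{1}$$

with $0/0:=0$. It is an $f$-divergence, so it is jointly convex and satisfies the data processing inequality. Total variation distance is denoted by $\operatorname{TV}$.

**Lemma 3.** Comparison of Divergences. *For any distributions $P$ and $Q$,*

$$\operatorname{TV}(P,Q)^2\le\Delta(P,Q),\qquad\|P-Q\|_2^2\le2\Delta(P,Q).$$

*Further, let $\Theta_o$ have prior $p$ with smallest positive probability $p_{\min}$, and let $\bar\Delta:=\mathbb E\,\Delta(p^F,p)$. For $0<\delta\le1$,*

$$I(\Theta_o;F)\le2\bar\Delta\Big(1+\ln\frac1{p_{\min}}\Big),\qquad I(\Theta_o;F)\le2\bar\Delta\ln\frac{2M}\delta+\delta .$$

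### 5.2 The feedback inequality

**Theorem 1.** *Let $\sigma$ be a closed-loop policy in an instance of Sec. 3, and let $o$ be any object. Let $P_\theta$ be the law of the transcript given $\Theta_o=\theta$. Then*

$$\mathbb E\,\Delta(p_o^\tau,p_o)\ \le\ \sum_{\theta,\theta'}p_o(\theta)p_o(\theta')\,\Delta(P_\theta,P_{\theta'})\ \le\ 32\,\mathbb E\,c_o(\boldsymbol X).\tag{2}$$

On the right, $c_o$ is the open-loop objective under the prior, evaluated at the random plan $\boldsymbol X$. The law of $\boldsymbol X$ is the same for every object. Averaging (2) over the objects therefore gives an upper bound of $32\max_{\mathcal X}c$.

*Proof.* Drop the subscript $o$, and let $P=\sum_\theta p(\theta)P_\theta$. Bayes' rule gives $\mathbb E\Delta(p^\tau,p)=\sum_\theta p(\theta)\Delta(P_\theta,P)$. The first inequality follows by convexity. For the second, fix $\theta$ and $\theta'$.

*Step 1: express $\Delta$ as the probability that a random walk dies.* Consider the finite tree of histories $h$ of $\sigma$, and let $P_\theta(h)$ be the probability of reaching $h$. Let $z(h)$ be the visits made so far. If $h$ is not terminal, let $z^+(h)$ also include the next visit, which $h$ determines. Put

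$$m(h):=\frac{2P_\theta(h)P_{\theta'}(h)}{P_\theta(h)+P_{\theta'}(h)}\le2\min\{P_\theta(h),P_{\theta'}(h)\}.\tag{3}$$

Take a non-terminal $h$ with $m(h)>0$. Let $K$ and $K'$ be the laws of the next vector of readings, given $h$, under $\theta$ and $\theta'$. Let $b_h:=\sum_y\sqrt{K(y)K'(y)}$.

The likelihood of $h$ factorises over objects. Hence the other objects' next readings are independent of this object's reading, and have the same law under $\theta$ and $\theta'$. They contribute a factor of one to $b_h$. It follows that

$$A_{z^+(h)}(\theta,\theta')=b_h\,A_{z(h)}(\theta,\theta').\tag{4}$$

For a repeated visit to a persistent viewpoint, this holds with $b_h=1$.

Set $w=P_\theta(h)/(P_\theta(h)+P_{\theta'}(h))$. Then

$$\pi_h(y):=\frac{m(hy)}{m(h)}=\frac{K(y)K'(y)}{wK(y)+(1-w)K'(y)}.$$

A weighted harmonic mean is at most the corresponding arithmetic mean, so $\sum_y\pi_h(y)\le1$. The denominators sum to one, so Cauchy–Schwarz gives $\sum_y\pi_h(y)\ge b_h^2$. Thus

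$$\kappa_h:=1-\textstyle\sum_y\pi_h(y)\in[0,\,1-b_h^2].\tag{5}$$

Define a walk from the root. At a non-terminal $h$, it first adds the next visit to its itinerary. It then moves to $hy$ with probability $\pi_h(y)$, or dies with probability $\kappa_h$. Let $Z$ be its final itinerary, whether it dies or reaches a terminal history.

The walk reaches $h$ with probability $m(h)$. By (1), it dies with probability exactly $\Delta(P_\theta,P_{\theta'})$.

*Step 2: bound the death probability by the value of the itinerary.* For the walk started at $h$, let $k_h$ be the probability of dying. Let $s_h$ be the expected product of the factors $b^2$ over the visits that it adds. We show by backward induction that $s_h\le1-k_h/2$.

At a terminal history, $s_h=1$ and $k_h=0$. Otherwise, put $j:=\sum_y\pi_h(y)k_{hy}=k_h-\kappa_h\in[0,1]$. By (5) and the induction hypothesis,

$$s_h=b_h^2\Big(\kappa_h+\sum_y\pi_h(y)s_{hy}\Big)\le(1-\kappa_h)\Big(1-\frac j2\Big)\le1-\frac j2-\frac{\kappa_h}2=1-\frac{k_h}2 .$$

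At the root, (4) gives $s=\mathbb E A_Z(\theta,\theta')^2$. Therefore

$$\Delta(P_\theta,P_{\theta'})\le2\,\mathbb E\,d_Z(\theta,\theta').\tag{6}$$

*Step 3: separate the itinerary from the states being compared.* The law of $Z$ depends on both $\theta$ and $\theta'$, and we must remove this dependence. Define $u_z(\theta):=\sum_\xi p(\xi)d_z(\theta,\xi)$. Averaging Lemma 2(2) over $\xi$ gives

$$d_Z(\theta,\theta')\le2u_Z(\theta)+2u_Z(\theta').\tag{7}$$

By Lemma 2(1), the increments $\gamma_h(\theta):=u_{z^+(h)}(\theta)-u_{z(h)}(\theta)$ are non-negative. We use (3) to charge the increments for $\theta$ to the law of the *other* state. Summing over non-terminal histories,

$$\mathbb E\,u_Z(\theta)=\sum_h m(h)\gamma_h(\theta)\le2\sum_hP_{\theta'}(h)\gamma_h(\theta)=2\,\mathbb E\big[u_{\boldsymbol X}(\theta)\mid\Theta_o=\theta'\big].$$

The same holds with the two states exchanged. With (6) and (7), this yields

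$$\Delta(P_\theta,P_{\theta'})\le8\,\mathbb E\big[u_{\boldsymbol X}(\theta)\mid\Theta_o=\theta'\big]+8\,\mathbb E\big[u_{\boldsymbol X}(\theta')\mid\Theta_o=\theta\big].$$

Now average over independent $\theta,\theta'\sim p$. In each term, the conditioning state averages out and leaves the unconditional law of $\boldsymbol X$. The middle expression in (2) is thus at most

$$16\,\mathbb E\sum_{\theta,\xi}p(\theta)p(\xi)\,d_{\boldsymbol X}(\theta,\xi).$$

Since $1-A^2\le2(1-A)$, this is at most $32\,\mathbb E c_o(\boldsymbol X)$. □

Theorem 1 and Lemmas 2 and 3 immediately give a comparison at equal budgets.

**Corollary 1.** *If every positive prior probability is at least $p_{\min}$, then every closed-loop policy satisfies*

$$J(\tau)\le64\big(1+\ln(1/p_{\min})\big)\max_{\mathcal X}g.$$

*For uniform priors, the factor is at most $64(1+\ln M)$.*

### 5.3 Analysis of the planning loop

**Theorem 2.** *In an instance of Sec. 3, suppose that the sorties satisfy Assumption 1. The following hold for every closed-loop policy $\sigma$, every $T\ge1$ and every $\delta\in(0,1)$.*

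*(a) For every task,*

$$U(F_T)\ge U(\tau)-\sqrt{\frac{32J_T}{\alpha T}}\ge U(\tau)-\sqrt{\frac{32\ln M}{\alpha T}}.$$

*(b) The recognition score satisfies*

$$S(F_T)\ge S(\tau)-\frac{64J_T}{\alpha T}\ge S(\tau)-\frac{64\ln M}{\alpha T}.$$

*(c) The information satisfies*

$$J_T\ge\Big(1-\exp\Big(-\frac{\alpha T}{64\ln(2M/\delta)}\Big)\Big)\big(J(\tau)-\delta\big).$$

*(d) If $T\ge\lceil768\,\alpha^{-1}\ln(3M/\delta)\rceil\,\lceil\log_2(1/\delta)\rceil$, then*

$$\operatorname{err}(F_T)\le\max\{2\operatorname{err}(\tau),\delta\}.$$

*Proof.* Run $\sigma$ alongside the team. The two runs share $\Theta$ and the persistent draws, and use separate fresh draws. The quantity

$$\Delta_t:=\frac1n\sum_o\mathbb E\,\Delta\big(p_o^{F_t,\tau},\,p_o^{F_t}\big)$$

measures what the transcript would add to the first $t$ sorties. By Lemma 1, we may apply Theorem 1 conditionally on $F_t$. Assumption 1 then gives

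$$\Delta_t\le32\,\mathbb E\max_{\mathcal X}c_t\le\frac{32}\alpha(J_{t+1}-J_t).\tag{8}$$

The right side telescopes, so some $s<T$ has $\Delta_s\le32J_T/(\alpha T)$.

(a) The best expected reward is 1-Lipschitz in the belief, with respect to total variation. Lemma 3 and Jensen's inequality give

$$U(\tau)\le U(F_s,\tau)\le U(F_s)+\sqrt{\Delta_s}\le U(F_T)+\sqrt{\Delta_s}.$$

(b) Posteriors form a martingale. Hence, by Lemma 3,

$$S(F_s,\tau)-S(F_s)=\frac1n\sum_o\mathbb E\big\|p_o^{F_s,\tau}-p_o^{F_s}\big\|_2^2\le2\Delta_s.$$

Monotonicity completes the argument as in (a).

(c) Put $L=\ln(2M/\delta)$ and $\Gamma_t=J(\tau)-\delta-J_t$. The chain rule, Lemma 3 applied conditionally on $F_t$, and (8) give

$$\Gamma_t\le\frac1n\sum_oI(\Theta_o;\tau\mid F_t)-\delta\le2L\Delta_t\le\frac{64L}\alpha(\Gamma_t-\Gamma_{t+1}).$$

So $\Gamma_{t+1}\le(1-\alpha/(64L))\Gamma_t$. Iterating proves the claim when $\Gamma_0\ge0$. When $\Gamma_0<0$, the claim is trivial.

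(d) Write $\varepsilon_t=\operatorname{err}(F_t)$ and $\varepsilon^*=\operatorname{err}(\tau)$. Suppose that $\varepsilon_T>\max\{2\varepsilon^*,\delta\}$. The same inequality then holds for all $t\le T$.

Choose $o$ uniformly and consider two laws of $(o,F_t,\Theta_o,\tau)$. The first is the true law. The second has the same conditional marginals but makes $\Theta_o$ and $\tau$ independent given $(o,F_t)$. Their triangular discrimination is $\Delta_t$.

Under the first law, the best guess of $\Theta_o$ from $\tau$ fails with probability $\varepsilon^*$. Under the second, that guess fails with some probability $\varepsilon'\ge\varepsilon_t>2\varepsilon^*$. Data processing gives

$$\Delta_t\ge\frac{(\varepsilon'-\varepsilon^*)^2}{2(\varepsilon'+\varepsilon^*)}\ge\frac{\varepsilon'}{12}\ge\frac{\varepsilon_t}{12}.$$

By (8), $J_{t+1}-J_t\ge\alpha\varepsilon_t/384$ for $t<T$. Fano's inequality and concavity bound the entropy that remains:

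$$\frac1n\sum_oH(\Theta_o\mid F_t)\le\varepsilon_t\ln\frac{3M}{\varepsilon_t}\le\varepsilon_t\ln\frac{3M}\delta.$$

Let $N=\lceil768\alpha^{-1}\ln(3M/\delta)\rceil$ and $t+N\le T$. If $\varepsilon_{t+N}>\varepsilon_t/2$, these $N$ sorties would gain more than the remaining entropy. The error therefore halves every $N$ sorties. This gives $\varepsilon_T\le\delta$, a contradiction. □

**Corollary 2.** *Suppose that there is one hidden variable with at most $M$ values, and that any $k$ tests form a feasible plan. Tests are conditionally independent, with arbitrary fresh or persistent noise. Choose $T$ tests one at a time, each maximising the current mutual information. For every adaptive policy using $k$ tests and every $\delta\in(0,1)$,*

$$J_T\ge\Big(1-\exp\Big(-\frac{T}{64k\ln(2M/\delta)}\Big)\Big)\big(J(\tau)-\delta\big).$$

*Parts (a), (b) and (d) of Theorem 2 also hold, with $\alpha=1/k$.*

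*Proof.* Treat each test as a sortie. By submodularity, the best single test has at least $1/k$ of the information of any $k$ fixed tests. So Assumption 1 holds with $\alpha=1/k$. □

**Remark 1.** The planner knows neither the task nor $\sigma$, so one data collection strategy serves all tasks. Parts (a) and (b) depend only on the information $J_T$ actually collected. Refining a pose discretisation affects them only to the extent that the sensors resolve the refinement. △

### 5.4 Identifying every object

When reliable identification is possible, the square-root weights give geometric convergence at a rate that does not depend on $M$.

**Theorem 3.** *In an instance of Sec. 3, suppose that all viewpoints are fresh. Suppose that some closed-loop policy names each object's state correctly with probability at least $2/3$, for every value of $\Theta$. Let each sortie execute an open-loop plan $\boldsymbol x$ with $\mathbb E[\tilde c_t(\boldsymbol x)\mid F_t]\ge\alpha\max_{\mathcal X}\tilde c_t$, where $0<\alpha\le1$. After $T$ sorties, the most probable states are all correct with probability at least*

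$$1-nM\,e^{-\alpha T/288}.$$

*Proof.* Write $p_{o,t}=p_o^{F_t}$ and define

$$\Phi_t:=\sum_o\sum_{\theta\ne\theta'}\sqrt{p_{o,t}(\theta)\,p_{o,t}(\theta')}.$$

By Bayes' rule, executing $\boldsymbol x$ multiplies each term in expectation by $A_{o,\boldsymbol x}(\theta,\theta')$. Thus

$$\mathbb E[\Phi_{t+1}\mid F_t,\boldsymbol x]=\Phi_t-n\,\tilde c_t(\boldsymbol x).$$

Apply Theorem 1 to the assumed policy, in the auxiliary instance whose priors are proportional to $\sqrt{p_{o,t}}$. For $\theta\neq\theta'$, the policy names $\theta$ with probability at least $2/3$ under $P_\theta$ and at most $1/3$ under $P_{\theta'}$. Lemma 3 gives $\Delta(P_\theta,P_{\theta'})\ge1/9$.

Multiply the second inequality of (2) by $\big(\sum_\theta\sqrt{p_{o,t}(\theta)}\big)^2$ and sum over $o$. The result is

$$\Phi_t/9\le32n\,\mathbb E\,\tilde c_t(\boldsymbol X)\le32n\max_{\mathcal X}\tilde c_t,$$

where $\boldsymbol X$ has its law in the auxiliary instance. Hence $\mathbb E\Phi_T\le(1-\alpha/288)^T\Phi_0$, and $\Phi_0\le nM$ by Cauchy–Schwarz.

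If $\hat\theta$ is a most probable state, then $p_{o,T}(\theta)\le\sqrt{p_{o,T}(\theta)p_{o,T}(\hat\theta)}$ for every $\theta$. A union bound shows that the conditional probability of any error is at most $\Phi_T$. □

**Remark 2.** If any $k$ tests form a feasible plan, choosing one test at a time by $\tilde c_t$ gives $\alpha=1/k$. Then $O(k\log(nM/\delta))$ tests suffice for failure probability $\delta$. Each choice takes time polynomial in the size of the channel tables. △

## 6 Lower bounds

Every instance in this section has one robot, uniform priors and fresh viewpoints.

**Theorem 4.** *In (a)–(d), let $M=2^\ell$, where $\ell\ge12$ is a multiple of 6.*

*(a) There is a one-object instance in which a closed-loop policy identifies the object with certainty, but any $T$ open-loop sorties satisfy*

$$J_T\le2T\ln2,\qquad S(F_T)=1-\operatorname{err}(F_T)\le\frac1M+\frac{2T}\ell.$$

*This holds however the plans are adapted between sorties.*

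*(b) There is a one-object instance in which a closed-loop policy identifies the object with certainty, but exact maximisation of $g_t$ gives*

$$J_T\le(1-e^{-6T/\ell})\ln M,\qquad\operatorname{err}(F_T)\ge\tfrac12e^{-6T/\ell}.$$

*(c) For each $T\ge\ell$, there are an instance and a policy for which exact maximisation of $g_t$ gives*

$$S(\tau)-S(F_T)\ge\frac{\ell}{8T}-M^{-1/2}.$$

*(d) For $\ln M\le T\le M^{1/4}$, there is a one-object instance with the following property. For every strategy using $T$ sorties, even a fully closed-loop one, some task and some one-sortie policy satisfy*

$$U(\tau)-U(F_T)\ge\sqrt{\frac{\ln M}{32T}}.$$

*(e) There is an instance with $n$ binary objects that satisfies the hypotheses on the instance in Theorem 3. For $\delta\le1/2$, identifying all its objects with probability $1-\delta$ requires $T\ge\log_2(n/\delta)-2$.*

*Proof.* (a) Let $\Theta$ be uniform on $\{0,1\}^\ell$. The viewpoints are the binary strings of length less than $\ell$, and a plan is a root-to-leaf path in their prefix tree. If a viewpoint is a prefix of $\Theta$, it reports the next bit. Otherwise it reports a blank. A closed-loop policy follows the reported bits and learns $\Theta$.

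Between sorties, the belief is uniform on the extensions of a known prefix. A plan that departs from this prefix reveals nothing new. Any other plan reveals the next bit, if one remains. It reveals each further bit only if the preceding bit agrees with the plan. A sortie therefore reveals at most two bits in expectation.

Let $B$ be the final length of the known prefix. Then $\mathbb EB\le2T$ and $J_T=\mathbb EB\ln2$. The score and the accuracy both equal $\mathbb E2^{B-\ell}$. By convexity, this is at most $1/M+\mathbb EB/\ell$.

(b) Add to (a) a one-action plan that reports $\Theta$ with probability $3/\ell$, and a blank otherwise. Its information is $3\ln2$, whereas a tree path has at most $2\ln2$. A blank leaves the belief unchanged, so the planner repeats this action until it succeeds. All $T$ attempts fail with probability $(1-3/\ell)^T\ge e^{-6T/\ell}$, which gives both claims.

(c) Use $n=1+\lceil6T/\ell\rceil\le8T/\ell$ objects, each with $\ell$ bits. The first is the object in (a). Every other object has $\ell/6$ one-action plans. Each of these reveals a different block of three bits among that object's first $\ell/2$ bits.

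There are at least $T$ such plans, and each unused one is more informative than any tree path. The planner spends all its sorties on them, so $S(F_T)\le2^{-\ell/2}$. The policy from (a) has score at least $1/n$.

(d) Let $\Theta$ be uniform on $\mathbb F_2^\ell$, and put $\beta=\sqrt{\ln M/(8T)}$. Since $\ln M\ge8$, we have $M^{-1/8}\le\beta<1/2$. A plan visits one viewpoint $v\in\mathbb F_2^\ell\setminus\{0\}$, which reports $\langle v,\Theta\rangle$ correctly with probability $1/2+\beta$. Task $v$ is to guess this parity. One visit to $v$ achieves value $1/2+\beta$.

Fix any strategy. Let $P$ be the law of $(\Theta,F_T)$, and let $Q$ be the law when all readings are replaced by fair coins. Conditioning on one reading at a time gives

$$\mathbb E_Q(dP/dQ)^2=(1+4\beta^2)^T\le M^{1/2}.$$

Under $Q$, any guess of $\Theta$ succeeds with probability $1/M$. By Cauchy–Schwarz, it succeeds under $P$ with probability at most $M^{-1/4}$. The final posterior $p$ therefore satisfies $\mathbb E\|p\|_2^2\le\mathbb E\max_\theta p(\theta)\le M^{-1/4}$.

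Let $\hat p(v)=\sum_\theta p(\theta)(-1)^{\langle v,\theta\rangle}$. Parseval's identity gives

$$\frac1{M-1}\sum_{v\ne0}\hat p(v)^2=\frac{M\|p\|_2^2-1}{M-1}\le\|p\|_2^2 .$$

So some $v\neq0$ has $\mathbb E|\hat p(v)|\le M^{-1/8}\le\beta$. On task $v$, the strategy has value $(1+\mathbb E|\hat p(v)|)/2\le1/2+\beta/2$. Its shortfall is at least $\beta/2$.

(e) There is a single one-action plan, which reveals each object's state independently with probability $1/2$. One sortie names each object correctly with probability $3/4$. After $T$ sorties, all guesses are correct with probability at most $(1-2^{-T-1})^n\le\exp(-n2^{-T-1})$. Since $1-\delta\ge e^{-2\delta}$, we need $n2^{-T-1}\le2\delta$. □

For constant $\alpha$, these bounds match the results of Sec. 5 as follows.

- Part (a), with $T=1$, matches Corollary 1 for uniform priors.
- Part (d) matches Theorem 2(a) for all strategies that are not told the task, in the stated range of $T$.
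- Part (c) matches Theorem 2(b) for the mutual information planner when $\ell\le T\le\ell\sqrt M/16$.
- Part (b) matches the exponent in Theorem 2(c) and the sortie count in Theorem 2(d) for that planner when $1/M\le\delta\le1/4$.
- Parts (a) and (e) show that each term in the $O(\log M+\log(n/\delta))$ sortie count of Theorem 3 is necessary for open-loop sorties.

In (b) and (c), the chosen plans have one action, so replanning within a sortie would not help.

**Remark 3.** Readings of one object must not depend arbitrarily on the states of others. In (a), regard the $\ell$ bits as separate binary objects whose visibility depends on the preceding objects. Then $T$ open-loop sorties achieve a score of at most $1/2+T/\ell$, while feedback achieves one. With such coupling, the number of sorties must grow linearly with the number of objects. △

## 7 Conclusion and future work

For static independent objects, repeated open-loop planning for mutual information approaches the performance of every one-sortie closed-loop policy. The team needs only approximate single-robot planning, an exchange of plans, and a belief update between sorties. At a fixed tolerance, the extra effort is logarithmic in the number of states per object. The guarantees also hold for a closed-form coverage objective, so planners for probabilistic coverage can be used directly for recognition.

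The results describe scaling. We have not optimised the constants, which are too large to predict the performance of short missions. Moving targets, misspecified sensor models and occlusion by objects of unknown shape lie outside the model. Remark 3 rules out a general extension to coupled objects, and it would be useful to identify the weak forms of coupling under which a version of Theorem 1 still holds.

## References

Atanasov N, Le Ny J, Daniilidis K and Pappas GJ (2014) Information acquisition with sensing robots: Algorithms and error bounds. In: *Proceedings of ICRA*.

Best G, Cliff OM, Patten T, Mettu RR and Fitch R (2018) Dec-MCTS: Decentralized planning for multi-robot active perception. *The International Journal of Robotics Research*. doi:10.1177/0278364918755924.

Bradac D, Singla S and Zuzic G (2019) (Near) optimal adaptivity gaps for stochastic multi-value probing. In: *Proceedings of APPROX/RANDOM*.

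Chekuri C and Pál M (2005) A recursive greedy algorithm for walks in directed graphs. In: *Proceedings of FOCS*.

Chen Y, Hassani SH, Karbasi A and Krause A (2015) Sequential information maximization: When is greedy near-optimal? In: *Proceedings of COLT*.

Foster DJ, Kakade SM, Qian J and Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Gan K, Jia S and Li A (2021) Greedy approximation algorithms for active sequential hypothesis testing. In: *Advances in Neural Information Processing Systems*.

Golovin D, Krause A and Ray D (2010) Near-optimal Bayesian active learning with noisy observations. In: *Advances in Neural Information Processing Systems*.

Gupta A, Nagarajan V and Ravi R (2017a) Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research* 42(3).

Gupta A, Nagarajan V and Singla S (2017b) Adaptivity gaps for stochastic probing: Submodular and XOS functions. In: *Proceedings of SODA*.

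Jayram TS (2009) Hellinger strikes back: A note on the multi-party information complexity of AND. In: *Proceedings of APPROX/RANDOM*.

Kabanov YM, Liptser RS and Shiryaev AN (1986) On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields* 71.

Kailath T (1967) The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology* 15(1).

Kolchinsky A and Tracey BD (2017) Estimating mixture entropy with pairwise distances. *Entropy* 19(7).

Krause A and Guestrin C (2005) Near-optimal nonmyopic value of information in graphical models. In: *Proceedings of UAI*.

Lauri M, Heinänen E and Frintrop S (2017) Multi-robot active information gathering with periodic communication. In: *Proceedings of ICRA*.

Lim ZW, Hsu D and Lee WS (2015) Adaptive stochastic optimization: From sets to paths. In: *Advances in Neural Information Processing Systems*.

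Lim ZW, Hsu D and Lee WS (2016) Adaptive informative path planning in metric spaces. *The International Journal of Robotics Research* 35(5).

Naghshvar M and Javidi T (2013) Active sequential hypothesis testing. *The Annals of Statistics* 41(6).

Russo D and Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

Singh A, Krause A, Guestrin C and Kaiser WJ (2009) Efficient informative sensing using multiple robots. *Journal of Artificial Intelligence Research* 34.

Tan R, Ghuge R and Nagarajan V (2024) Informative path planning with limited adaptivity. In: *Proceedings of AISTATS*.

Vetta A (2002) Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: *Proceedings of FOCS*.

## A Appendices

### A.1 Proof of Proposition 1

Identify each robot's plan with the set of draws that it observes. Fresh draws belong to one robot and plan, and persistent draws are shared.

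The function $g$ is monotone and submodular on sets of draws, because the draws are conditionally independent (Krause and Guestrin 2005). The same holds for $c$ and $\tilde c$. They are non-negative combinations of functions $1-\prod_i b_i$ with $b_i\in[0,1]$. All three vanish on the empty set.

Let $\boldsymbol x_*$ be optimal. For every $\boldsymbol x$, monotonicity and submodularity give

$$G(\boldsymbol x_*)\le G(\boldsymbol x)+\sum_rf^r(\boldsymbol x_*^r,\boldsymbol x^{(r)}),\qquad\sum_rf^r(\boldsymbol x)\le G(\boldsymbol x).$$

Taking expectations and using the hypothesis yields $G(\boldsymbol x_*)\le(1+1/\lambda)\mathbb E_qG$.

If the robots choose in turn, $f^r(\boldsymbol x_*^r,\boldsymbol x^{(r)})$ is at most the marginal gain of $\boldsymbol x_*^r$ over the preceding robots' plans. That gain is at most $1/\lambda$ times the gain obtained by robot $r$. The gains obtained sum to $G(\boldsymbol x)$. □

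### A.2 Proof of Lemma 1

Write down the joint probability of $\Theta$, all persistent draws and the data $F_t$. It is the product of:

- the priors;
- one channel factor for each draw;
- indicators that the visited persistent draws equal their readings;
- the probabilities of the planner's choices.

The last factors depend only on the data, so they cancel on conditioning. The others factorise over objects, and each unvisited persistent draw keeps its channel factor. Further fresh draws are conditionally independent by definition. □

### A.3 Proof of Lemma 2

Part 1 holds because each factor of $A_{o,z}$ lies in $[0,1]$.

For part 2, let $\psi_\theta$ be the unit vector of square roots of the probabilities of the object's readings along $z$, given $\theta$. Conditional independence gives $A_{o,z}(\theta,\theta')=\langle\psi_\theta,\psi_{\theta'}\rangle$. Hence, in the Frobenius norm,

$$d_z(\theta,\theta')=\tfrac12\big\|\psi_\theta\psi_\theta^{\mathsf T}-\psi_{\theta'}\psi_{\theta'}^{\mathsf T}\big\|^2 .$$

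Now apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

Part 3 is a standard Bhattacharyya bound (see Kolchinsky and Tracey 2017). Take $z=\boldsymbol x$ and $Y=Y_{o,\boldsymbol x}$. Let $\bar\psi$ be the unit vector of square roots of the marginal law of $Y$. By the Cauchy–Schwarz and Jensen inequalities,

$$1-c_o(\boldsymbol x)=\|\mathbb E\psi_{\Theta_o}\|_2^2\ge\langle\mathbb E\psi_{\Theta_o},\bar\psi\rangle^2=\Bigg(\mathbb E\sqrt{\frac{\Pr(Y)}{\Pr(Y\mid\Theta_o)}}\Bigg)^2\ge e^{-I(\Theta_o;Y)}\ge1-I(\Theta_o;Y).\qquad\square$$

### A.4 Proof of Lemma 3

Cauchy–Schwarz gives $\big(\sum|P-Q|\big)^2\le2\Delta(P,Q)\sum(P+Q)=4\Delta(P,Q)$. This is the bound on total variation. The positive and negative parts of $P-Q$ each have mass $\operatorname{TV}(P,Q)$, so $\|P-Q\|_2^2\le2\operatorname{TV}(P,Q)^2$.

For the information bounds, we use

$$\rho\ln\rho-\rho+1\le\big(1+\max\{0,\ln\rho\}\big)\frac{(\rho-1)^2}{\rho+1}\qquad(\rho\ge0).\tag{9}$$

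At $\rho=0$, both sides equal one. For $0<\rho\le1$, (9) rearranges to the standard inequality $\ln\rho\le2(\rho-1)/(\rho+1)$. For $\rho\ge1$, it rearranges to $(3\rho-1)\ln\rho\le2\rho(\rho-1)$. This follows from $\ln\rho\le(\rho-1)/\sqrt\rho$ and $3\rho-1\le2\rho^{3/2}$.

Let $\rho_\theta=p^F(\theta)/p(\theta)$. It has mean one and is at most $1/p(\theta)$. Define

$$a_\theta:=\frac{p(\theta)}2\,\mathbb E\frac{(\rho_\theta-1)^2}{\rho_\theta+1}.$$

Then $\sum_\theta a_\theta=\bar\Delta$, and $a_\theta\le\frac12p(\theta)\mathbb E(\rho_\theta+1)=p(\theta)$. By (9),

$$I(\Theta_o;F)=\sum_\theta p(\theta)\,\mathbb E[\rho_\theta\ln\rho_\theta-\rho_\theta+1]\le2\sum_\theta a_\theta\Big(1+\ln\frac1{p(\theta)}\Big).$$

This proves the first information bound. For the second, put $\eta=\delta/(2M)$. Since $1+\ln x\le x$,

$$1+\ln\frac1{p(\theta)}\le\ln\frac1\eta+\frac\eta{p(\theta)}.$$

Using $a_\theta\le p(\theta)$, we obtain $I(\Theta_o;F)\le2\bar\Delta\ln(1/\eta)+2M\eta$, as required. □
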